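\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\slow}{\textsc{Slow}}
\newcommand{\priced}{\textsc{Priced}}

\title{Optimal Online Learning with Primary and Secondary Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider prediction with $K$ experts where the learner needs low regret on a
primary loss and must keep a secondary loss close to a budget, which no expert
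exceeds by more than $T^\alpha$ on any interval. Blum and Shao asked where the
optimal guarantee lies between $T^{\max(\alpha,1/2)}$ and $T^{(1+\alpha)/2}$. We
show that it is $\Theta\big(\sqrt{\log K}\,(\sqrt{T\log T}+T^\alpha\log T)\big)$
for $0<\alpha<1$ and $\log_2K\le T^{(1-\alpha)/2}$. Our main tool is a
two-objective combiner based on a jointly concave potential.
It also gives nearly optimal bounds under bandit feedback. For online convex
optimization with budgets on windows of length $W$, it improves the rate
$W^{1/3}T^{2/3}$ to a nearly optimal $\widetilde O(\sqrt T+W)$.
\end{abstract}

\section{Introduction}

This paper concerns prediction with expert advice~\cite{CBL} when each decision
has two costs. In each of $T$ rounds, a learner picks a distribution over $K$
experts and then sees a \emph{primary} and a \emph{secondary} loss for every
expert. On the primary loss it is judged by its \emph{regret} to the best
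expert. On the secondary loss it has a budget of $c$ per round, and it is judged
by its \emph{violation}, the amount by which it overspends.

The problem arises whenever we select among predictors that already meet some
requirement. Several hiring rules may each reject few qualified applicants, and
several bidding strategies may each respect a spending plan. We would like to do
as well as the best of them and still meet the requirement. Standard algorithms
need not preserve it, since they may follow each expert just while that expert
is overspending. See~\cite{BGLS,BS,LDPSM} for these and other examples.

If the experts are only known to meet the budget over the whole horizon, then
regret or violation must be linear~\cite{MTY,BS}. Blum and Shao~\cite{BS}
therefore assumed that each expert overspends by at most $B=\Theta(T^\alpha)$ on
every interval. A switch between experts then costs at most $B$, and an
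algorithm that rarely switches has regret and violation $O(\sqrt{BT\log K})$.
They proved a lower bound of $\Omega(\sqrt T+B)$ and left the gap as an open
question. They also showed that $\sqrt{BT}$ cannot be improved by any algorithm
that depends only on the experts' cumulative losses.

A similar product appears in online convex optimization. Liakopoulos et
al.~\cite{LDPSM} compete with points that meet the budget on every window of $W$
rounds. For a parameter $V\in[W,T)$ they obtain regret $O(WT/V+\sqrt T)$ and
violation $O(\sqrt{VT})$, which balance at $W^{1/3}T^{2/3}$. Sinha and
Vaze~\cite{SV} obtain regret $O(\sqrt T)$ and violation $O(\sqrt T\log T)$ when
$W=1$. For general $W$ they obtain violation $O(\sqrt{WT})$ when there is no
primary loss.

We show that in both problems the cost of overspending \emph{adds} to $\sqrt T$
instead of multiplying it. For example, at $B=\sqrt T$, the size of ordinary
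random fluctuations, the rate of~\cite{BS} drops from $T^{3/4}$ to
$\sqrt T\log T$.

\paragraph{Our results.}
For $2\le B\le T/64$ and $\log_2K\le\sqrt{T/B}$, we prove that the minimax value
of the larger of regret and violation is, up to constant factors,
\begin{equation}\label{eq:gamma}
\Gamma=\sqrt{\ln K}\,\big(\sqrt{T\Lambda}+B\Lambda\big),
\qquad\text{where }\Lambda=\ln\big(2+\min\{B,T/B\}\big).
\end{equation}
This settles the question of~\cite{BS}, including the logarithmic factors
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound controls the
violation on every interval. It also holds when only some of the experts obey
the bound $B$, and it then competes with those experts. A different tuning keeps
the regret at $O(\sqrt{T\log K})$ whatever $B$ is.

We discard candidates as in the \emph{combiner} of Bhaskara et al.~\cite{BCKP}. Its
idea is that a guarantee valid on every interval can be monitored online.
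Candidates that break the guarantee are discarded, and the learner pays only for
moving among the survivors. A direct adaptation gives $\sqrt{BT}$ again
(Section~\ref{sec:slow}). To go further, we put a price on the monitored
quantity, and we choose the price and the weights together by \emph{maximizing}
one potential over both. The potential contains a bilinear term, but it is
jointly concave on the survivors (Section~\ref{sec:combiner}).

The new combiner has two further applications (Section~\ref{sec:other}). With
bandit feedback on $n$ actions, it gives regret $\widetilde O(\sqrt{nT})$ and
violation $\widetilde O(\sqrt{nT}+B)$. For the window benchmark of~\cite{LDPSM},
it gives regret $O(\sqrt T)$ and violation $O((\sqrt T+W)\log T)$ in any
dimension. In both cases the larger of the two bounds is optimal up to
logarithmic factors.

\section{Preliminaries}\label{sec:prelim}

Let $T,K\ge2$ and $B\ge1$, and write $\Delta(C)$ for the set of distributions
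supported on $C\subseteq[K]$. We allow $m\ge1$ secondary losses, with known
budgets $c_1,\dots,c_m\in[0,1]$. In round $t$ the learner plays
$p_t\in\Delta([K])$. It then sees the primary loss $\ell_t\in[0,1]^K$ and the
secondary losses $h^1_t,\dots,h^m_t\in[0,1]^K$. Put $g^j_t(i)=h^j_t(i)-c_j$.

Expert $i$ is \emph{$B$-good}, or simply good, if $\sum_{t\in I}g^j_t(i)\le B$
for every $j$ and every interval $I\subseteq[T]$. We assume that a good expert
exists, and define
\[
\Reg=\max_{i\text{ good}}\sum_{t=1}^T\big(\ip{p_t}{\ell_t}-\ell_t(i)\big),
\qquad
\Vio=\max_{j}\max_{I}\sum_{t\in I}\ip{p_t}{g^j_t}.
\]
In the question of~\cite{BS}, $m=1$, all experts are good, and violation is
measured only on $I=[T]$. Our lower bound holds in that special case.

The \emph{backlog} of expert $i$ is given by $Q^j_0(i)=0$ and
\[
Q^j_t(i)=\max\{0,\;Q^j_{t-1}(i)+g^j_t(i)\}.
\]
By induction, $Q^j_t(i)$ is the largest sum of $g^j(i)$ over a possibly empty
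interval ending at $t$. The \emph{candidate set} is
\[
C_t=\{i:\ Q^j_\tau(i)\le B\text{ for all }\tau\le t\text{ and all }j\}.
\]
These sets shrink over time, and $C_T$ is the set of good experts.

\subsection{A slow combiner}\label{sec:slow}

The randomized combiner of~\cite{BCKP} takes algorithms with \emph{monotone}
regret bounds, meaning bounds that remain valid on subintervals. It discards an
algorithm whose observed regret crosses a threshold, and follows a random
survivor. Being good is a monotone bound on the secondary loss, and $C_t$ is the
corresponding set of survivors. (The same set is used by the first deactivation
oracle of~\cite{BS}.)

To account for the primary loss, we can weight the survivors as in the shrinking
dartboard algorithm~\cite{GVW}. Let $\slow_\eta$ play $p_t=w_t/\|w_t\|_1$, where
\[
w_t(i)=\ind[i\in C_{t-1}]\,\exp\Big(-\eta\sum_{\tau<t}\ell_\tau(i)\Big).
\]
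The analysis is routine and appears in Appendix~\ref{app:slow}.

\begin{proposition}\label{prop:slow}
For every $\eta>0$, $\slow_\eta$ guarantees
\[
\Reg\le\frac{\ln K}{\eta}+\frac{\eta T}{8},
\qquad
\Vio\le(B+1)(1+\ln K+\eta T).
\]
\end{proposition}

Balancing these bounds gives $O(\sqrt{BT\log K}+B\log K)$. We will need $\slow$
later to obtain the right logarithm when $B$ is small.

\section{Combining learners at a price}\label{sec:combiner}

The usual way to handle a budget is to keep a price $\mu_t\ge0$ and run a
learner on $\ell_t+\mu_tg_t$~\cite{NY,LDPSM,SV}. A good expert is then charged
$\sum_t\mu_tg_t(i)$, which can be of order $B$ times the total variation of the
price. So the price has to move slowly, and a product of $B$ and $T$ appears
again.

We instead charge each expert the \emph{current} price times its \emph{current}
backlog. This charge does not depend on how the price has moved. However, a
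change of price now revalues every backlog and so changes the weights, which in
turn change the price. We resolve this by solving for both at once.

\subsection{Backlogs and candidate sets}

We work in a setting general enough for all our applications. Let $X$ be a
compact convex subset of a finite-dimensional space with norm $\|\cdot\|$, and
let $\psi:X\to[0,L]$ be continuous. We assume that for all $x,y\in X$, the map
$\theta\mapsto\psi(x+\theta(y-x))$ is twice differentiable on $(0,1)$, and that
\[
D(x,y):=\inf_{0<\theta<1}\frac{d^2}{d\theta^2}\,\psi(x+\theta(y-x))
\;\ge\;\|y-x\|^2 .
\]
We use two examples. In the Euclidean unit ball, we take $\psi(x)=\|x\|_2^2/2$
and $L=1$. On the simplex, we take the $\ell_1$-norm,
$\psi(p)=\ln K+\sum_ip_i\ln p_i$ and $L=\ln K$. There the second derivative is
$\sum_{i:q_i\ne p_i}(q_i-p_i)^2/(p_i+\theta(q_i-p_i))$, so
\begin{equation}\label{eq:entropy}
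D(p,q)\ge\|q-p\|_1^2
\qquad\text{and}\qquad
D(p,q)\ge\sum_{i:\,q_i<p_i}\frac{(p_i-q_i)^2}{p_i}.
\end{equation}

Let $X_0=X$, and let each $Q^j_0$ be a non-negative constant function. After
playing $x_t\in X_{t-1}$, the combiner receives affine functions $\ell_t$,
$g^j_t$ and $Q^j_t$ for $j\in[m]$, a nonempty compact convex set
$X_t\subseteq X_{t-1}$, and a number $v_t\ge0$. We require the following for all
$j$ and all $y,y'\in X_t$, where $\beta$ is known.
\begin{enumerate}[label=(\Alph*),nosep]
\item $Q^j_t(y)\ge\max\{0,\;Q^j_{t-1}(y)+g^j_t(y)\}$.
\item $|Q^j_t(y)-Q^j_t(y')|\le\beta\|y-y'\|$.
\item $\varphi(x_t)-\varphi(y)\le\sqrt{v_t\,D(x_t,y)}$ for each
$\varphi\in\{\ell_t,g^1_t,\dots,g^m_t\}$.
\end{enumerate}
Condition (C) holds with $v_t=1$ for $1$-Lipschitz functions. Conditions (A) and
(B) are only needed on $X_t$, and we will enforce them by discarding candidates.

The combiner tracks its regret, its own backlog, and the sum of the $v_t$:
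\[
R_t(y)=\sum_{\tau\le t}\big(\ell_\tau(x_\tau)-\ell_\tau(y)\big),\qquad
Z^j_t=\max\{0,\;Z^j_{t-1}+g^j_t(x_t)\},\qquad
V_t=\sum_{\tau\le t}v_\tau,
\]
with $Z^j_0=0$. Its violation on any interval is at most $\max_{j,t}Z^j_t$.

\subsection{A jointly concave potential}

For a price vector $\mu\in[0,\infty)^m$, let $s(\mu)=1+\sum_j\mu_j$ and
\[
\Psi(y,\mu)=s(\mu)\Big(1+\frac{\psi(y)}{L}\Big)^2
+9\sum_{j=1}^m\Big(\mu_j+\frac1m\Big)\ln(1+m\mu_j).
\]
The first term grows with the price, as the priced losses do. Its square is
there to control the mixed derivatives. The second term is, by convex duality, a
form of the exponential Lyapunov function of~\cite{SV}.

Fix $A>0$ and $\kappa\in(0,1]$ such that $\kappa\beta\sqrt L\le A$. Our
potential, defined on $X_t\times[0,\infty)^m$, is
\begin{equation}\label{eq:F}
F_t(y,\mu)=R_t(y)+\kappa\sum_{j=1}^m\mu_j\big(Z^j_t-Q^j_t(y)\big)
-A\,\Psi(y,\mu)-\frac{3LV_t}{2A}\,s(\mu).
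\end{equation}
It has a maximizer, since it is continuous and $\Psi$ is superlinear in $\mu$.

\begin{algorithm}[ht]
\caption{$\priced_{A,\kappa}$}\label{alg:priced}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Let $(x_t,\mu_t)$ maximize $F_{t-1}$ over $X_{t-1}\times[0,\infty)^m$
\STATE Play $x_t$
\STATE Receive $\ell_t$, $(g^j_t)_j$, $(Q^j_t)_j$, the candidate set $X_t$, and $v_t$
\STATE Update $R_t$, $(Z^j_t)_j$ and $V_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm uses its own backlog $Z_t$, so the barrier of~\cite{BS} for
functions of the experts' cumulative losses does not apply to it. The next
proposition is the main step of the analysis. It also shows that each round is a
convex program.

\begin{proposition}\label{prop:concave}
For every $t\ge0$:
\begin{enumerate}[label=(\alph*),nosep]
\item $F_t$ is jointly concave on $X_t\times[0,\infty)^m$.
\item If $(x,\mu)$ maximizes $F_t$, then for all $(y,\nu)$ in this set,
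\[
F_t(y,\nu)\le F_t(x,\mu)-\frac{A}{6L}\,s(\nu)\,D(x,y).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Take any two points $(x,\mu)$ and $(y,\nu)$, and parametrize the segment from
the first to the second by $\theta\in[0,1]$. Primes denote derivatives in
$\theta\in(0,1)$. Write $u=\|y-x\|$, $z=\|\nu-\mu\|_1$ and
$f=1+\psi/L\in[1,2]$. Since $s$ is affine and $|s'|\le z$,
\[
(sf^2)''=2s\Big(f'+\frac{fs'}{s}\Big)^2-\frac{2f^2(s')^2}{s}+2sff''
\;\ge\;-\frac{8z^2}{s}+\frac{2s\psi''}{L}.
\]
The second term of $\Psi$ has second derivative
$9\sum_j(\nu_j-\mu_j)^2/(\mu_j(\theta)+1/m)$. The denominators sum to $s$, so by
Cauchy--Schwarz this is at least $9z^2/s$. Hence
\[
\Psi''\ge\frac{2s\psi''}{L}+\frac{z^2}{s}.
\]
The only other term of~\eqref{eq:F} that is not affine is
$-\kappa\sum_j\mu_jQ^j_t(y)$. By (B) and $\kappa\beta\sqrt L\le A$, its second
derivative is
\[
-2\kappa\sum_j(\nu_j-\mu_j)\big(Q^j_t(y)-Q^j_t(x)\big)
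\le2\kappa\beta zu\le A\Big(\frac{su^2}{L}+\frac{z^2}{s}\Big).
\]
Since $u^2\le\psi''$, we get $F_t''\le-As\psi''/L\le0$. This proves (a).

For (b), note that $s\ge\theta s(\nu)$ along the segment. Thus
$F_t''\le-b\theta$, where $b=As(\nu)D(x,y)/L$, and the function
$\chi(\theta)=F_t+b\theta^3/6$ is concave on $[0,1]$. Because $F_t$ is largest
at $\theta=0$,
\[
\chi(1)-\chi(0)\le\frac{\chi(\theta)-\chi(0)}{\theta}\le\frac{b\theta^2}{6}
\qquad\text{for all }\theta\in(0,1].
\]
Letting $\theta\to0$ gives $\chi(1)\le\chi(0)$, which is (b).
\end{proof}

\begin{theorem}\label{thm:combiner}
Assume (A)--(C) and $\kappa\beta\sqrt L\le A$, and let $\rho_t=4A+3LV_t/(2A)$.
For all $t$, $y\in X_t$, $j\in[m]$ and $M\ge1$, $\priced_{A,\kappa}$ satisfies
\begin{align}
R_t(y)&\le\rho_t,\label{eq:reg}\\
Z^j_t&\le Q^j_t(y)+\frac1\kappa\Big(2\rho_t+18A\ln(1+mM)-\frac{R_t(y)}{M}\Big).
\label{eq:vio}
\end{align}
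\end{theorem}

\begin{proof}
We show by induction that $\max F_t\le0$. This holds for $t=0$, since $Q^j_0$
and $\Psi$ are non-negative.

Let $t\ge1$, and fix $y\in X_t$ and $\nu\ge0$. If $Z^j_t=0$, then setting
$\nu_j$ to zero cannot decrease $F_t(y,\nu)$, because $Q^j_t(y)\ge0$ and both
$\Psi$ and $s$ increase with $\nu_j$. So we may assume that
$Z^j_t=Z^j_{t-1}+g^j_t(x_t)$ whenever $\nu_j>0$. By (A), then (C), and then the
AM--GM inequality,
\begin{align*}
F_t(y,\nu)-F_{t-1}(y,\nu)
&\le\ell_t(x_t)-\ell_t(y)+\kappa\sum_j\nu_j\big(g^j_t(x_t)-g^j_t(y)\big)
-\frac{3Lv_t}{2A}\,s(\nu)\\
&\le s(\nu)\Big(\sqrt{v_tD(x_t,y)}-\frac{3Lv_t}{2A}\Big)
\;\le\;\frac{A}{6L}\,s(\nu)\,D(x_t,y).
\end{align*}
Since $y\in X_{t-1}$, Proposition~\ref{prop:concave}(b) applied to $F_{t-1}$
gives $F_t(y,\nu)\le F_{t-1}(x_t,\mu_t)\le0$. This completes the induction.

Now use $(1+\psi/L)^2\le4$. The inequality $F_t(y,0)\le0$ gives~\eqref{eq:reg}.
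The inequality $F_t(y,Me_j)\le0$ gives
\[
R_t(y)+\kappa M\big(Z^j_t-Q^j_t(y)\big)\le(1+M)\rho_t+9A(M+1)\ln(1+mM).
\]
Dividing by $\kappa M$ and using $1+M\le2M$ gives~\eqref{eq:vio}.
\end{proof}

\section{Experts setting}\label{sec:experts}

\subsection{Known $B$}

We identify a vector $\varphi\in\R^K$ with the function
$p\mapsto\ip{p}{\varphi}$. Take the entropic $\psi$, the backlogs of
Section~\ref{sec:prelim}, and $X_t=\Delta(C_t)$. Condition (A) holds at each
vertex of $X_t$, and so on all of $X_t$ because its right side is convex. The
backlogs of survivors lie in $[0,B]$, so (B) holds with $\beta=B$.
By~\eqref{eq:entropy}, (C) holds with $v_t=1$.

\begin{theorem}\label{thm:upper}
Let $B$ be given. Each of the following is achieved by a deterministic algorithm
on every loss sequence that has a good expert.
\begin{enumerate}[label=(\alph*),nosep]
\item $\Reg\le6\sqrt{T\ln K}$ and
$\Vio=O\big((\sqrt T+B)\sqrt{\log K}\,\log(mT)\big)$.
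\item If $m=1$, $B\le T$ and $\log_2K\le\sqrt{T/B}$, then
$\max\{\Reg,\Vio\}=O(\Gamma)$, with $\Gamma$ as in~\eqref{eq:gamma}.
\end{enumerate}
\end{theorem}

\begin{proof}
Recall that $L=\ln K$, and note that $R_t(y)\ge-T$ always.

For (a), take $A=\sqrt{TL}$ and $\kappa=\min\{1,\sqrt T/B\}$. Then
$\rho_T\le6A$. Apply Theorem~\ref{thm:combiner} to a good expert with $M=T$.

For (b), take $\kappa=1$ and $A=\sqrt L\,(B+\sqrt{T/\Lambda})=\Gamma/\Lambda$.
Then $\rho_T\le4A+\frac32\sqrt{LT\Lambda}=O(\Gamma)$. There are two cases.

Suppose that $B\ge T^{1/3}$. We run $\priced$ for all $T$ rounds and
use~\eqref{eq:vio} with $M=T/B$. Then $-R_t(y)/M\le B$. Also $M\le B^2$, so
$\ln(1+M)\le2\Lambda$. Regret and violation are therefore $O(\Gamma)$.

Suppose that $B<T^{1/3}$, so that $\Lambda=\ln(2+B)$. Let $H=2B\sqrt{TL}$. We
run $\priced$ until the first time $\tau$, if any, at which $R_\tau(i)\le-H$ for
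all $i\in C_\tau$. At each earlier time $t$, some $i\in C_t$ has $R_t(i)>-H$,
and~\eqref{eq:vio} with $M=B$ gives
\[
Z_t\le B+2\rho_T+18A\ln(1+B)+2\sqrt{TL}=O(\Gamma).
\]
If there is no such $\tau$, this and~\eqref{eq:reg} finish the proof.

Otherwise $Z_\tau\le Z_{\tau-1}+1$, and we run a fresh copy of $\slow_\eta$ on
the remaining rounds, with $\eta=\sqrt{L/T}/B$. Good experts are still good on
these rounds. By Proposition~\ref{prop:slow}, the additional regret is at most
$H$, so the total regret is at most $0$. The additional violation is
$O(BL+\sqrt{TL})$. This is $O(\sqrt{TL})$, because
$B^2L\le B^{3/2}\sqrt T\le T$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

We now show that both terms of $\Gamma$ are needed. Think of the secondary loss
as a commodity that is traded for primary loss at a random price. If the price
is a martingale, no learner profits in expectation, while the best expert in
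hindsight does. This extends the two-phase examples of~\cite{MTY,BS}. The
logarithms come from a price that keeps doubling until it drops to zero: each
level is reached half as often as the previous one and is worth twice as much.

\begin{lemma}\label{lem:price}
Let $(\ell_t,g_t)_{t\le T}$ be a finitely supported random sequence of affine
functions on $X$. Let $\mu\ge0$ be a random variable with $\E\mu=1$ such that
\[
\E\big[\ell_t(y)+\mu g_t(y)\;\big|\;(\ell_\tau,g_\tau)_{\tau<t}\big]=0
\qquad\text{for all $t$ and all $y\in X$}.
\]
Then for every randomized learner, there is a sequence in the support on which
either its expected regret against $X$ or $\E\sum_tg_t(x_t)$ is at least
$-\frac12\E\big[\min_y\sum_t\ell_t(y)\big]$.
\end{lemma}

\begin{proof}
Let $r$ be the largest value of the two quantities over the support. The point
$x_t$ depends only on the past and on independent coins. Therefore
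\[
0=\E\Big[\sum_t\ell_t(x_t)+\mu\sum_tg_t(x_t)\Big]
\le\E\Big[\min_y\sum_t\ell_t(y)\Big]+r+r\,\E\mu.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m=1$, $c\in(0,1)$, $2\le B\le T/64$ and $\log_2K\le\sqrt{T/B}$. For every
randomized learner there is a fixed loss sequence on which all experts are
$B$-good and
\[
\max\Big\{\E[\Reg],\;\E\sum_{t=1}^T\ip{p_t}{g_t}\Big\}
=\Omega\big(\min\{c,1-c\}\cdot\Gamma\big).
\]
\end{theorem}

\begin{proof}
We construct $\ell_t$ and $g_t$ with entries in $[-1,1]$. The theorem follows by
using the primary loss $(1+\ell_t)/2$ and the secondary loss
$c+\min\{c,1-c\}\,g_t$. Let $k=\lfloor\log_2K\rfloor$, and label the experts by
all the vectors $x\in\{\pm1\}^k$, with repetitions if needed. We give two
constructions with a common structure.

\emph{Common structure.}
There are at most $J$ stages, numbered $e=0,\dots,J-1$. A price $\pi$ changes
only between rounds, and equals $P=2^e$ at the start of stage $e$. During the
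stage it is a martingale in $[0,2P]$. At the end of the stage it jumps to $2P$
with probability $\pi/(2P)$, and to $0$ otherwise. After a jump to $0$, or after
stage $J-1$, all losses are zero. Let $\mu$ be the final price. The price is a
martingale throughout, so $\E\mu=1$, and stage $e$ is played with probability
$2^{-e}$.

Each stage consists of $k$ consecutive blocks. In a round $t$ of block $r$ of
stage $e$, we set
\[
\ell_t(x)=\sigma_{e,r}\,x_r\,a_t,\qquad g_t(x)=\sigma_{e,r}\,x_r\,b_t .
\]
The $\sigma_{e,r}$ are independent uniform signs. They are also independent of
the prices and of the scalars $a_t,b_t\in[-1,1]$. The scalars will satisfy:
\begin{enumerate}[label=(\roman*),nosep]
\item in each block, the partial sums of $b_t$ stay in $[-B/2,B/2]$ and end at $0$;
\item $\E[a_t+\pi b_t\mid\text{past}]=0$, where $\pi$ is the price during round
$t$ and the past includes $\pi$.
\end{enumerate}
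By (i), every expert is good. Given everything up to the end of round $t$, the
expectation of $\mu$ is $\pi$. So (ii) gives the hypothesis of
Lemma~\ref{lem:price}.

Let $G_{e,r}$ be the sum of the $a_t$ over block $r$ of stage $e$, and let $e^*$
be the last stage played. Consider the expert with
$x_r=-\sigma_{e^*,r}\,\mathrm{sign}(G_{e^*,r})$, where $\mathrm{sign}(0)=1$. Its
loss in the earlier stages has mean zero, because their signs are independent of
everything else. Hence
\[
-\E\Big[\min_x\sum_t\ell_t(x)\Big]\;\ge\;G:=\E\sum_{r=1}^k|G_{e^*,r}|.
\]
It remains to achieve $G=\Omega(B\Lambda\sqrt k)$ and, separately,
$G=\Omega(\sqrt{Tk\Lambda})$.

\emph{First construction.}
Let $J=\lfloor\log_2(T/(4kB))\rfloor$. Since $T/(4kB)\ge\sqrt{T/B}/4\ge2$, we
have $J\ge1$ and $J=\Omega(\Lambda)$. A block has $N=\lceil PB\rceil$ rounds
with $b_t=B/(2N)$, followed by $N$ rounds with $b_t=-B/(2N)$. In every round
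$a_t=-\pi b_t$. Between the two halves, if $|\pi-P|<P/2$, the price moves by
$\pm P/(4\sqrt k)$ with a fair sign. Otherwise it does not move.

Thus $\pi\in[P/4,7P/4]$ and $|a_t|,|b_t|\le1$, and (i) and (ii) hold. The number
of rounds is at most $\sum_{e<J}2k\lceil2^eB\rceil\le4kB2^J\le T$.

A block in which the price moves has $|G_{e,r}|=BP/(8\sqrt k)$. The sum of $k$
moves has variance $P^2/16$. By Kolmogorov's inequality, with probability at
least $3/4$ we have $|\pi-P|<P/2$ throughout the stage. In that event the price
moves in all $k$ blocks, and the stage is the last one with probability at least
$1/4$. Therefore
\[
G\ge\sum_{e<J}2^{-e}\cdot\frac3{16}\cdot\frac{2^eB\sqrt k}{8}
=\frac{3}{128}\,JB\sqrt k .
\]

\emph{Second construction.}
Let $U=\min\{B,T/B\}\in[2,\sqrt T]$ and $J=\max\{1,\lfloor\log_8U\rfloor\}$, so
that $J=\Omega(\Lambda)$. Every $P\le2^{J-1}$ satisfies $2P\le U$ and
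$2P^2J\le U$. Since $k\le\sqrt T$, the number $N=\lfloor T/(2P^2kJ)\rfloor$ is
at least $1$. The price stays at $P$ throughout the stage. A block consists of
$N$ independent cycles of $2P^2$ rounds each, so a stage has at most $T/J$
rounds.

In the first $P^2$ rounds of a cycle, $a_t=0$. The $b_t$ are fair signs until
their sum reaches $\pm P$, and are zero afterwards. Call their sum $Y$. In the
other $P^2$ rounds, $b_t=-Y/P^2$ and $a_t=Y/P$. Since $|Y|\le P\le B/2$, the
scalars lie in $[-1,1]$ and (i) and (ii) hold. The cycle contributes $PY$ to
$G_{e,r}$.

Let $q$ be the probability that $|Y|=P$. Then $\E Y^2\ge qP^2$. Also, $\E Y^2$
equals the expected number of signs drawn, which is at least $(1-q)P^2$. So
$\E Y^2\ge P^2/2$. A sum $\Sigma$ of $N$ independent copies of $Y$ therefore has
$\E\Sigma^2\ge NP^2/2$ and $\E\Sigma^4\le3N^2P^4$. By H\"older's inequality,
\[
\E|\Sigma|\ge\frac{(\E\Sigma^2)^{3/2}}{(\E\Sigma^4)^{1/2}}\ge\frac{P\sqrt N}{5}.
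\]
Using $N\ge T/(4P^2kJ)$, a stage that is played has
$\E|G_{e,r}|\ge\frac{P}{10}\sqrt{T/(kJ)}$. Independently of its losses, it is
the last stage with probability at least $1/2$. Therefore
\[
G\ge\sum_{e<J}2^{-e}\cdot\frac12\cdot\frac{k2^e}{10}\sqrt{\frac{T}{kJ}}
=\frac{\sqrt{TkJ}}{20}.\qedhere
\]
\end{proof}

For $B=\Theta(T^\alpha)$ with $0<\alpha<1$, we have $\Lambda=\Theta(\log T)$. So
for every fixed $c\in(0,1)$, Theorems~\ref{thm:upper}(b) and~\ref{thm:lower}
give the rate stated in the abstract.

\subsection{Unknown $B$}

When all experts are good, we can guess $B$ by doubling, as the combiner
of~\cite{BCKP} does with its threshold.

\begin{corollary}
Suppose all experts are $B$-good. An algorithm that is not given $B$ achieves
\[
\Reg=O\big(\sqrt{T\log K}\,\log(2+B/\sqrt T)\big),\qquad
\Vio=O\big((\sqrt T+B)\sqrt{\log K}\,\log(mT)\big).
\]
\end{corollary}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:upper}(a) with the guess $\sqrt T$. As
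soon as any expert is discarded, double the guess and restart with all experts
and zero backlogs. A guess of at least $B$ is never doubled. So there are
$O(\log(2+B/\sqrt T))$ phases, and their guesses sum to $O(\sqrt T+B)$.
Theorem~\ref{thm:combiner} applies to every expert before the last round of a
phase, and that round adds at most $1$ to regret and violation. Summing over the
phases gives the bounds.
\end{proof}

\section{Further applications of the combiner}\label{sec:other}

\subsection{Bandit feedback}

Suppose that in each round every expert recommends one of $n$ actions, and has
the losses of that action. The learner sees the recommendations, follows an
expert $I_t\sim p_t$, and observes the losses of the chosen action only. The
$K$-armed bandit is the case $n=K$. The recommendations and losses in round $t$
may depend on $I_1,\dots,I_{t-1}$. Here we define $\Reg$ and $\Vio$ using the
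realized losses $\ell_t(I_t)$ and $g^j_t(I_t)$.

Under this feedback, an analysis that pays for each switch cannot beat $T^{2/3}$
by more than logarithmic factors~\cite{DDKP}. The backlogs are also hidden. We
will monitor optimistic estimates of them, using implicit
exploration~\cite{KNVM,Neu}.

\begin{theorem}\label{thm:bandit}
Let $B$ and $\delta\in(0,1)$ be given, and put $\lambda=\ln(2K(m+1)T^2/\delta)$.
There is an algorithm that, with probability at least $1-\delta$, achieves
\[
\Reg\le10\sqrt{nT\lambda},\qquad
\Vio=O\big((\sqrt{nT\lambda}+B)\sqrt{\log K}\,\log(mT)\big).
\]
\end{theorem}

\begin{proof}
Let $S=\sqrt{nT\lambda}$ and $\gamma=\lambda/S=S/(nT)$. The claim is trivial if
$S>T$, so assume $S\le T$. This implies $\lambda\le S$.

Let $P_t(i)$ be the total probability under $p_t$ of the experts that recommend
the same action as $i$. For $\varphi\in\{\ell,h^1,\dots,h^m\}$, define
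\[
\hat\varphi_t(i)=\frac{\varphi_t(i)\,\ind[i\text{ and }I_t\text{ recommend the same action}]}{P_t(i)+\gamma},
\qquad
v_t=\frac1{P_t(I_t)+\gamma}.
\]
These definitions give
\begin{equation}\label{eq:ix}
\varphi_t(I_t)-\ip{p_t}{\hat\varphi_t}\le\gamma v_t
\qquad\text{and}\qquad
\sum_ip_t(i)\,\hat\varphi_t(i)^2\le v_t .
\end{equation}

We next repeat the concentration argument of~\cite{Neu}. For $a\in[0,1]$ and
$P>0$,
\[
\frac{\gamma a}{P+\gamma}\le\frac{\gamma a}{P+\gamma a}
\le\ln\Big(1+\frac{\gamma a}{P}\Big).
\]
Taking expectations over $I_t$ gives
$\E e^{\gamma\hat\varphi_t(i)}\le1+\gamma\varphi_t(i)\le e^{\gamma\varphi_t(i)}$
and $\E e^{\gamma v_t}\le1+\gamma n\le e^{\gamma n}$. Multiply these bounds over
rounds, and apply Markov's inequality and a union bound. With probability at
least $1-\delta$, for all $\varphi$, all $i$ and all intervals $I$,
\begin{equation}\label{eq:event}
\sum_{t\in I}\hat\varphi_t(i)\le\sum_{t\in I}\varphi_t(i)+S,
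\qquad\text{and}\qquad
\gamma V_T\le\gamma nT+\lambda\le2S .
\end{equation}

We run $\priced$ on $\hat\ell_t$ and $\hat g^j_t=\hat h^j_t-c_j$. Backlogs and
candidate sets are computed from $\hat g$, with threshold $\beta=B+S$ in place
of $B$. If no candidate is left, we play arbitrarily. On the
event~\eqref{eq:event}, no good expert is ever discarded.

Conditions (A) and (B) hold as in Section~\ref{sec:experts}. For (C), the
constants $c_j$ cancel. Since $\hat\varphi_t\ge0$, Cauchy--Schwarz
with~\eqref{eq:entropy} and~\eqref{eq:ix} gives
\[
\ip{p_t-q}{\hat\varphi_t}\le\sum_{i:\,q_i<p_t(i)}(p_t(i)-q_i)\,\hat\varphi_t(i)
\le\sqrt{v_tD(p_t,q)}.
\]

Take $A=\sqrt{nTL}\le S$ and $\kappa=\sqrt{nT}/\beta\le1$. On the
event~\eqref{eq:event} we have $V_T\le2nT$, so $\rho_T\le7A$.
By~\eqref{eq:reg}, \eqref{eq:ix} and~\eqref{eq:event}, the regret is at most
$7A+2S+S\le10S$. For a good expert $i$, the estimated regret satisfies
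$R_t(i)\ge-(T+S)\ge-2T$. So~\eqref{eq:vio} with $M=T$ gives
$Z^j_t=O(\beta\sqrt L\log(mT))$. By~\eqref{eq:ix}, the realized violation
exceeds $\max_{j,t}Z^j_t$ by at most $\gamma V_T\le2S$.
\end{proof}

For $K$-armed bandits with $K\le T$, regret $\Omega(\sqrt{KT})$ is unavoidable
even without a budget~\cite{ACFS}. Theorem~\ref{thm:lower} with two distinct
experts gives $\Omega(B)$. So the bound $\widetilde O(\sqrt{KT}+B)$ on
$\max\{\Reg,\Vio\}$ is tight up to logarithmic factors.

\subsection{Convex losses with budgets on windows}

Let $X$ be a compact convex subset of the Euclidean unit ball, in any dimension.
The functions $\ell_t$ and $g^j_t$ are now convex, with subgradients of norm at
most $1$, and $|g^j_t|\le1$ on $X$. The learner sees their values and
subgradients at $x_t$. Following~\cite{LDPSM}, call $y\in X$
\emph{$W$-feasible} if $\sum_{t\in I}g^j_t(y)\le0$ for every $j$ and every
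interval $I\subseteq[T]$ of length exactly $W$. We assume that such a point
exists, and measure regret against the best one.

Treating the points of $X$ as experts would make the bound depend on the
dimension. We avoid this by building a backlog that is Lipschitz on all of $X$.
Discarding candidates now serves to enforce (A).

\begin{theorem}\label{thm:window}
Let $W\in[T]$ be given. There is a deterministic algorithm with
\[
\Reg\le6\sqrt T,\qquad\Vio=O\big((\sqrt T+W)\log(mT)\big).
\]
Conversely, every algorithm has $\max\{\E[\Reg],\E[\Vio]\}=\Omega(\sqrt T+W)$ on
some instance with $X=[0,1]$ and $m=1$.
\end{theorem}

\begin{proof}
Replace each function by its linearization at $x_t$. This keeps its value at
$x_t$ and can only lower it elsewhere. So the violation is unchanged, the regret
can only grow, and $W$-feasible points remain $W$-feasible. The new functions
are affine and $1$-Lipschitz, so (C) holds with $v_t=1$. They satisfy
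$-3\le g^j_t\le1$ on $X$.

Set $g^j_t=0$ for $t\le0$, and define
\[
\bar g^j_t=\frac1W\sum_{r=0}^{W-1}g^j_{t-r},
\qquad
Q^j_t=2W+\min\{t,W\}+\sum_{r=0}^{W-1}\Big(1-\frac{r+1}{W}\Big)g^j_{t-r}.
\]
The coefficients in the last sum add up to $(W-1)/2$. Hence $0\le Q^j_t\le4W$ on
$X$, and (B) holds with $\beta=W$. Comparing coefficients shows that
\[
Q^j_t-Q^j_{t-1}=g^j_t-\bar g^j_t+\ind[t\le W].
\]
Let $X_t=X$ for $t\le W$. For $t>W$, let
$X_t=\{y\in X_{t-1}:\bar g^j_t(y)\le0\text{ for all }j\}$. These sets are
compact and convex, and contain every $W$-feasible point. Since
$\bar g^j_t\le1$ always, (A) holds for all $t$.

Run $\priced$ with the Euclidean $\psi$, $A=\sqrt T$ and
$\kappa=\min\{1,\sqrt T/W\}$. Since $R_t(y)\ge-2T$,
Theorem~\ref{thm:combiner} with $M=T$ gives the upper bounds.

The lower bound $\Omega(\sqrt T)$ is the standard one with $g_t=0$~\cite{CBL}.
For $W\ge2$, let $N=\lfloor W/2\rfloor$ and let $\mu$ be uniform on $\{0,2\}$.
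In the first $N$ rounds, set $g_t(x)=x/2$ and $\ell_t(x)=-x/2$. In the next $N$
rounds, set $g_t(x)=-x/2$ and $\ell_t(x)=\mu x/2$. All later functions are zero.
A window of length $W$ meets the first $2N$ rounds in a possibly empty suffix,
so every $x\in[0,1]$ is $W$-feasible. The total loss of $x$ is $N(\mu-1)x/2$,
and its minimum has expectation $-N/4$. Lemma~\ref{lem:price} gives a lower
bound of $N/8$.
\end{proof}

With $W=1$ and the constraint $\max\{g_t,0\}$, Theorem~\ref{thm:window} recovers
the rates of~\cite{SV}. Their algorithm needs only a projected gradient step per
round, whereas ours solves a convex program.

\section{Conclusions}

We determined the minimax rate for online learning with a primary and a
secondary loss. The experts' overspending enters the rate additively, and this
remains true under bandit feedback and for convex losses with budgets on
windows. All three results come from monitoring a guarantee, discarding the
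candidates that break it, and pricing the backlogs of the survivors. We have not
determined the optimal dependence on $m$, or the exact logarithmic factors in
Section~\ref{sec:other}. It would also be useful to have a version of
Theorem~\ref{thm:window} that takes only gradient steps and is not given $W$.

\appendix

\section{Proof of Proposition~\ref{prop:slow}}\label{app:slow}

Let $N_t=\|w_t\|_1$. Then $N_1=K$, and every good expert $i$ gives
$N_{T+1}\ge\exp(-\eta\sum_t\ell_t(i))\ge e^{-\eta T}$. Discarding experts only
lowers the weights, so Hoeffding's lemma gives
\[
\ln\frac{N_{t+1}}{N_t}\le-\eta\ip{p_t}{\ell_t}+\frac{\eta^2}{8}.
\]
Summing over $t$ proves the regret bound.

For the violation, note that $w_{t+1}\le w_t$ and $p_{t+1}\ge w_{t+1}/N_t$ in
every coordinate. So the mass moved after round $t$ is
\[
d_t:=\sum_i\max\{0,\;p_t(i)-p_{t+1}(i)\}
\le1-\frac{N_{t+1}}{N_t}\le\ln\frac{N_t}{N_{t+1}},
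\]
and hence $\sum_td_t\le\ln K+\eta T$. We have $g^j_t\le Q^j_t-Q^j_{t-1}$ and
$Q^j_t\ge0$ everywhere, and $Q^j_t\le B+1$ on the support of $p_t$. Summation by
parts over an interval $[a,b]$ now gives
\[
\sum_{t=a}^b\ip{p_t}{g^j_t}
\le\ip{p_b}{Q^j_b}+\sum_{t=a}^{b-1}\ip{p_t-p_{t+1}}{Q^j_t}
\le(B+1)\Big(1+\sum_td_t\Big)
\le(B+1)(1+\ln K+\eta T).
\]
This proves the violation bound. \qed

\end{document}
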